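\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tmw}{M_{\mathrm{teth}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Forecasting Competitions that Find the Honest Winner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasters who compete for a single prize have reason to misreport.
\citet{frongillo2023} show that Multiplicative Weights still selects an accurate forecaster when the events have $(b,c)$-block correlation.
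We ask how closely a competition can reproduce, on every outcome, the result that honest reporting would have produced.
With $n$ forecasters, $m$ events and failure probability $\delta$, their analysis places the total score of the winner's true beliefs within $O(\sqrt{bm\log(n/\delta)}+cm)$ of the best.
We show that the optimal gap in undominated strategies is $\Theta(\min\{m,\ b\log(n/\delta)+c^2m\})$.
For $c=0$, and in particular for independent events, it stays bounded as the number of events grows.
Our mechanism collects a few forecasts from each contestant and tethers their scores together.
By contrast, every follow-the-regularized-leader mechanism has gap $\Omega(b^{2/3}m^{1/3})$.
It follows that correlation which forecasters only believe in is cheap: to select an $\epsilon$-optimal forecaster, it requires $\Theta(b\log(n/\delta)/\epsilon)$ events and can be tolerated up to $c=\Theta(\sqrt\epsilon)$.
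\end{abstract}

\section{Introduction}
A traditional forecasting competition gives its prize to the contestant with the highest total quadratic score.
If everyone were honest, this would be the contestant whose beliefs best fit what happened.
But contestants can improve their odds by exaggerating their beliefs \citep{lichtendahl2007}, or by hedging toward their rivals when they expect to lead \citep{monroe2024}.
The leaderboard then ranks strategies along with beliefs.

\citet{witkowski2023} remove these incentives for independent events by holding a lottery for each event.
\citet{frongillo2021} instead use Follow the Regularized Leader (FTRL), and in particular Multiplicative Weights, which keeps all undominated reports close to the truth.
It selects an $\epsilon$-optimal forecaster from $O(\log(n)/\epsilon^2)$ independent events.
\citet{frongillo2023} extend this to $(b,c)$-block correlation, under which an event may depend arbitrarily on a block of $b$ events, while the remaining events shift its probability by at most $c$.
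They use $O(b^2\log(n)/\epsilon^2)$ events and require $c=O(\epsilon)$.

These guarantees combine two sources of error.
The outcomes are a noisy sample of the truth, and the reports are a distorted image of the beliefs.
Correlation accordingly enters the analysis of \citet{frongillo2023} twice, once for the true distribution and once for the beliefs.
We isolate the second source of error by asking: \emph{can a competition select the forecaster who would have won had everyone been honest?}

We measure the answer by the \emph{hindsight gap}, the amount by which the total score of the winner's beliefs may trail that of the best beliefs, on the worst outcome.
The benchmark is borrowed from online learning with strategic experts \citep{freeman2020,frongillo2021,komiyama2025}.
There the learner chooses before seeing each outcome, and the regret bounds grow at least as $\sqrt m$.
A competition chooses after seeing everything, so incentives are the only obstacle.
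Nevertheless, the best bound we know of still grows as $\sqrt m$ (\S~\ref{sec:gap}), and to our knowledge the optimal gap has not been studied, even for independent events.
Our main result determines it.

\begin{theorem}\label{thm:main}
Let $n,m\ge2$, $1\le b\le m$, $0\le c<\frac12$ and $0<\delta\le\frac14$.
When beliefs have $(b,c)$-block correlation, the smallest hindsight gap of a bounded mechanism is
\[ \Theta\left(\min\left\{m,\ b\ln(n/\delta)+c^2m\right\}\right). \]
\end{theorem}

The implied constants are absolute.
Boundedness is a regularity condition that holds for all finite mechanisms and all continuous mechanisms with compact report sets.

The upper bound comes from a new mechanism, Tethered Multiplicative Weights, which we define in \S~\ref{sec:tether} and analyze in \S~\ref{sec:truthful} and \S~\ref{sec:efficiency}.
Each contestant submits $O(\log^* m)$ forecasts, and two suffice when $m\le n/\delta$.
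In \S~\ref{sec:lower} we prove the matching lower bound.
We also show there that no regularizer or learning rate gives FTRL a gap below order $b^{2/3}m^{1/3}$.

\subsection{Motivating Examples}
Three informal examples show where the gap comes from and how most of it can be removed.

\subsubsection*{Extremizing}
Suppose everyone believes that there are $\ell$ independent fair coins, each copied $b$ times.
Some forecaster wins with probability at most $1/n$.
That forecaster could claim to be certain that every coin lands heads.
With probability $2^{-\ell}$ the claim comes true, and it beats the common belief by $\ell b/4$ points.
When $2^\ell\ll n$, the mechanism cannot afford to honor such a lead.
So a gap of order $b\log n$ is unavoidable.

\subsubsection*{Hedging}
A forecaster who expects to lead can reduce risk by moving each prediction a distance $\gamma$ toward a rival's.
This costs only $\gamma^2m$ points in expectation.
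On an outcome that the forecaster did not anticipate, however, it can change the score by about $\gamma m$.
A distortion that costs the forecaster one point can thus mislead the mechanism by $\sqrt m$ points.
This is why the gap of FTRL grows with $m$.

\subsubsection*{A Second Forecast}
Now ask for two forecasts, $r^0$ and $r^1$.
Compete with the score of $r^0$, but clip it to lie within $W$ points of the score of $r^1$.
A forecaster who puts a mildly strategic forecast in $r^0$ and the truth in $r^1$ is almost certain that no clipping will occur.
Lying in $r^1$ therefore gains almost nothing, and a small side lottery can deter it.
On the unanticipated outcomes clipping does occur, and it keeps the competing score near the honest one.

\subsection{Our approach: tethering}
The last example is the core of our mechanism.
We allow forecasters to strategize, and correct their scores on outcomes which they themselves consider too unlikely to plan for.
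Longer chains of forecasts remove a $\log m$ term that this idea would otherwise incur.

Several ingredients have precedents.
Reports with many parts, disciplined by low-probability lotteries, go back to \citet{abreu1992}.
\citet{nissim2012} mix exponential weights with a lottery that provides strict incentives.
It is also known that additional messages can help when one designs for undominated strategies \citep{jackson1992,carroll2014,li2021}.

\section{Model}
There are $n$ forecasters and $m$ binary events with outcome vector $Y\in\{0,1\}^m$.
The parameters range as in Theorem~\ref{thm:main} throughout, and $b$ is an integer.
The total quadratic score of a forecast $r\in[0,1]^m$ is
\[ q(r,y)=m-\|r-y\|_2^2 . \]
Note that $|q(r,y)-q(r',y)|\le2\|r-r'\|_1$.

\subsection{Beliefs and Correlation}
Forecaster $i$ has an immutable belief $\D_i$ about $Y$, with marginals $p_i=\E_{\D_i}[Y]$.
We assume that every belief satisfies the following condition.
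The blocks may differ between forecasters and are unknown to the mechanism.

\begin{definition}[\citet{frongillo2023}]
A distribution has \textbf{$(b,c)$-block correlation} if each $t\in[m]$ lies in a set $B_t\subseteq[m]$ with $|B_t|\le b$ such that $\left|\E[Y_t\mid Y_{[m]\setminus B_t}]-\E[Y_t]\right|\le c$ almost surely.
\end{definition}

We use a weak inequality so that product distributions, including point masses, have $(1,0)$-block correlation.

\subsection{Mechanisms and Incentives}
A mechanism $M$ gives each forecaster a nonempty set of possible reports.
It maps a profile $R=(\br_1,\dots,\br_n)$ and an outcome $y$ to a distribution $M(R,y)$ over winners.
Forecaster $i$'s utility is $\E_{\D_i}[M(R,Y)_i]$.
A report is \emph{strictly dominated} if another report has strictly larger utility against every $R_{-i}$, and is \emph{undominated} otherwise.

A guarantee about undominated reports is meaningful only if a forecaster loses nothing by using one.
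We therefore adapt a condition of \citet{jackson1992}.

\begin{definition}
A mechanism is \textbf{bounded} if, for every forecaster, belief and report, some undominated report has at least as much utility against every $R_{-i}$.
\end{definition}

Continuous mechanisms with compact report sets are bounded.
Indeed, the reports that are at least as good as a given one against every $R_{-i}$ form a compact set.
A member of this set that does best against one fixed $R_{-i}$ is undominated.

\subsection{The Hindsight Gap}\label{sec:gap}
\begin{definition}
A mechanism has \textbf{hindsight gap} at most $G$ if, for all beliefs with $(b,c)$-block correlation, all profiles $R$ of undominated reports, and every $y\in\{0,1\}^m$,
\[ \Pr_{w\sim M(R,y)}\left[q(p_w,y)\ge\max_i q(p_i,y)-G\right]\ge1-\delta . \]
\end{definition}

No true distribution appears in this definition, and $y$ may be an outcome that every forecaster considers impossible.
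Every mechanism has gap at most $m$.

Multiplicative Weights collects one forecast $r_i$ from each forecaster and selects $i$ with probability proportional to $e^{\eta q(r_i,y)}$.
For $\eta<1/(4b)$, its undominated reports satisfy $\|r_i-p_i\|_\infty\le4b\eta+c$ \citep[Corollary 1]{frongillo2023}.
Its gap is therefore $O(b\eta m+cm+\ln(n/\delta)/\eta)$, and tuning $\eta$ gives $O(\sqrt{bm\ln(n/\delta)}+cm)$.

\section{Tethering}\label{sec:tether}
The mechanism works at the scale on which forecasters expect outcomes to fluctuate.
Let
\[ \kappa=\delta/n\le\tfrac18, \qquad \sigma=c\sqrt m+\sqrt{b\ln(1/\kappa)}>1 . \]
We rescale the inner product, norm and score by setting
\[ \langle u,v\rangle=\frac{u\cdot v}{\sigma^2},\qquad \|v\|=\frac{\|v\|_2}{\sigma},\qquad s(r)=\frac{q(r,y)}{\sigma^2}, \]
where the outcome in $s$ is left implicit.
Our aim is a gap of $O(1)$ in these units.
Correlation enters the upper bound only through the next lemma, which we prove in \S~\ref{sec:concentration}.

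\begin{lemma}\label{lem:tail}
Let $Y$ have $(b,c)$-block correlation and mean $p$, and let $Z=Y-p$.
For all $v\in\reals^m$ and $x\ge1$,
\[ \Pr\big[\,|\langle v,Z\rangle|>x\|v\|\,\big]\le\kappa^{x^2}. \]
\end{lemma}

We will mostly apply it through the identity
\begin{equation}\label{eq:score}
s(r)-s(p)=2\langle r-p,Z\rangle-\|r-p\|^2 .
\end{equation}

\subsection{Duels}
Our side lotteries are contests between two forecasts.
In a \emph{duel at scale $T$}, forecast $r$ beats forecast $z$ with probability $\Phi_T(s(r)-s(z))$, where
\[ \Phi_T(x)=\frac12+\frac{x}{2(T^2+|x|)} . \]
A linear function in place of $\Phi_T$ would give the two-player wagering mechanism of \citet{lambert2008}.
That mechanism is exactly truthful, but its reward per point decays as $1/m$.
A duel is only approximately truthful, but its incentives do not depend on $m$, and they decay only polynomially in the distance to the opponent.

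\begin{lemma}\label{lem:duel}
There is an absolute constant $A\ge1$ with the following property.
Let $Y$ have $(b,c)$-block correlation and mean $p$.
If $T\ge A$ and $\|r-p\|\ge A/T$, then for every forecast $z$,
\[ \E\big[\Phi_T(s(p)-s(z))-\Phi_T(s(r)-s(z))\big]\ge\big(T^2+\|z-p\|^2\big)^{-2}. \]
\end{lemma}

\begin{proof}
Let $v=r-p$, $u=z-p$ and $\rho^2=T^2+\|u\|^2$.
By eq.~\eqref{eq:score}, the left side equals $\E[\Phi_T(\Delta)-\Phi_T(\Delta-L)]$, where
\[ \Delta=\|u\|^2-2\langle u,Z\rangle,\qquad L=\|v\|^2-2\langle v,Z\rangle . \]
Write $g(x)=\Phi_T'(x)=T^2/(2(T^2+|x|)^2)$.
Below, $C$ denotes absolute constants that do not depend on $A$.
Lemma~\ref{lem:tail} gives $\E|\langle e,Z\rangle|^6\le C$ whenever $\|e\|\le1$.

First suppose $\|v\|>\rho/2$.
Except with probability $C/\rho^6$, we have $|\langle v,Z\rangle|\le\rho\|v\|/8$ and $|\langle u,Z\rangle|\le\rho\|u\|/8$.
In that case $L\ge\rho^2/8$.
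Moreover, every $x\in[\Delta-\rho^2/8,\Delta]$ then has $T^2+|x|\le11\rho^2/8$, and hence $g(x)\ge T^2/(4\rho^4)$.
The expectation is therefore at least $T^2/(32\rho^2)-C/\rho^6$, which exceeds $\rho^{-4}$ when $A$ is large.

Now suppose $\|v\|\le\rho/2$.
The expectation equals $\int_0^1\E[L\,g(\Delta-\lambda L)]\,d\lambda$.
Fix $\lambda$ and write $\Delta-\lambda L=\mu+3\rho\zeta$, where
\[ \mu=\|u\|^2-\lambda\|v\|^2,\qquad \zeta=\frac{2}{3\rho}\langle\lambda v-u,Z\rangle . \]
Then $\frac34\rho^2\le T^2+|\mu|\le\frac54\rho^2$ and $\E|\zeta|^6\le C$.
If $|\zeta|\le\rho/12$, then $g$ is $(8T^2/\rho^6)$-Lipschitz between $\mu$ and $\mu+3\rho\zeta$.
Otherwise, we use $0\le g\le1\le(12|\zeta|/\rho)^5$.
In both cases,
\[ |g(\mu+3\rho\zeta)-g(\mu)|\le\frac{CT^2}{\rho^5}\left(|\zeta|+|\zeta|^5\right). \]
We also have $\E[L]=\|v\|^2$, $(\E L^6)^{1/6}\le\|v\|^2+C\|v\|$ and $g(\mu)\ge8T^2/(25\rho^4)$.
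By H\"older's inequality,
\[ \E[L\,g(\Delta-\lambda L)]\ge\frac{T^2\|v\|^2}{\rho^4}\left(\frac8{25}-\frac C\rho-\frac{C}{\rho\|v\|}\right). \]
Since $\rho\ge A$ and $\rho\|v\|\ge T\|v\|\ge A$, this is at least $\rho^{-4}$ when $A$ is large.
\end{proof}

\subsection{Tethered Multiplicative Weights}
Fix the absolute constant $h=\max\{A,40\}$.
Let $h_0=h_1=h$, and let $h_{k+1}=\kappa^{-h_k}$ for $k\ge1$.
Define scales, radii and tether lengths by
\[ T_k=h_{k+1}^2,\quad d_k=\frac{h^3}{T_k}\quad(k\ge0), \qquad\quad W_k=24\,d_{k-1}h_k=\frac{24h^3}{h_k}\quad(k\ge1). \]
Since $h_{k+1}\ge8^{h_k}$ for $k\ge1$, we have
\[ d_0=h,\qquad d_{k+1}\le d_k/2,\qquad W_1=24h^2,\qquad \sum_{k\ge2}W_k\le48h^38^{-h}\le1 . \]
Let $K$ be the least $k\ge1$ with $d_k\le1/\sqrt m$.
For $k\ge1$ we have $d_k\le1/h_{k+1}$.
So $K=O(\log^*m)$, and $K=1$ whenever $m\le n/\delta$.

\begin{definition}
\textbf{Tethered Multiplicative Weights}, written $\tmw$, is the following mechanism.
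\begin{enumerate}
\item A report is a chain $\br=(r^0,\dots,r^K)$ of forecasts in $[0,1]^m$ with $\|r^k-r^{k-1}\|\le2d_{k-1}$ for $1\le k\le K$.
\item Given the outcome, let $Q^K=s(r^K)$.
For $k=K,\dots,1$, let $Q^{k-1}$ be the point of $[Q^k-W_k,\,Q^k+W_k]$ closest to $s(r^{k-1})$.
The \textbf{tethered score} is $Q(\br)=Q^0$.
\item For each $k\in\{0,\dots,K\}$, with probability $\delta2^{-k-2}$ the mechanism draws a uniformly random pair $\{i,j\}$ and decides the winner by a duel at scale $T_k$ between $r_i^k$ and $r_j^k$.
\item With the remaining probability, which exceeds $1-\delta/2$, it holds the \textbf{main round}, selecting $i$ with probability proportional to $\kappa^{-Q(\br_i)}$.
\end{enumerate}
\end{definition}

This mechanism is continuous with compact report sets, so it is bounded.
For every report and every outcome,
\begin{equation}\label{eq:basic}
|Q^1-s(r^K)|\le1,\qquad |Q(\br)-s(r^K)|\le25h^2,\qquad \|r^l-r^k\|\le4d_k\quad(l\ge k).
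\end{equation}

\section{Approximate Truthfulness of Tethering}\label{sec:truthful}
We show that the forecasts in an undominated chain approach the forecaster's belief very quickly.
In this section we fix a forecaster $i$, write $p=p_i$, and take all probabilities under $\D_i$.

Call level $k$ of a report \emph{good} if $\|r^k-p\|\le d_k$, and \emph{bad} otherwise.
The \emph{repair} $\hat\br$ of $\br$ replaces the forecast at each bad level by $p$.
All levels of $\hat\br$ are good.
It is a valid report, because $d_{k-1}+d_k\le2d_{k-1}$.

\subsection{Slack tethers}
From the forecaster's point of view, the tethers above a good level are very unlikely to bind.

\begin{lemma}\label{lem:slack}
If $1\le k\le K$ and level $k-1$ is good, then $Q^{k-1}=s(r^{k-1})$ except with probability $2\kappa^{h_k^2}$.
\end{lemma}
\begin{proof}
By eq.~\eqref{eq:basic}, $\|r^l-p\|\le5d_{k-1}\le5h$ for all $l\ge k-1$.
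Fix $l\ge k$ and let $v=r^{l-1}-r^l$.
By eq.~\eqref{eq:score} and Lemma~\ref{lem:tail}, except with probability $\kappa^{h_l^2}$,
\[ |s(r^{l-1})-s(r^l)|=\left|2\langle v,Z\rangle-\langle v,\,r^{l-1}+r^l-2p\rangle\right|\le2d_{l-1}(2h_l+10h)\le W_l . \]
The failure probabilities sum to at most $2\kappa^{h_k^2}$.
If all these inequalities hold, downward induction from $Q^K=s(r^K)$ gives $Q^{l-1}=s(r^{l-1})$ for every $l\ge k$.
\end{proof}

It follows that a repair rarely lowers the tethered score.

\begin{lemma}\label{lem:repair}
If $k$ is the lowest bad level of $\br$, then $\Pr[Q(\br)>Q(\hat\br)]\le4\kappa^{h_k^2/4}$.
\end{lemma}
\begin{proof}
Suppose $k\ge1$.
The two reports agree on levels $0,\dots,k-1$, and these levels are good.
By Lemma~\ref{lem:slack}, both reports have $Q^{k-1}=s(r^{k-1})$ except with probability $4\kappa^{h_k^2}$.
Their tethered scores are then equal.

Suppose $k=0$.
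Then $\hat r^0=p$, so Lemma~\ref{lem:slack} gives $Q(\hat\br)=s(p)$ except with probability $2\kappa^{h^2}$.
For the original report,
\[ Q(\br)\le\max\{s(r^0),\ Q^1-W_1\}\le\max\{s(r^0),\ s(r^K)-h^2\}. \]
If $s(r^0)>s(p)$, then $v=r^0-p$ satisfies $\langle v,Z\rangle>\|v\|^2/2\ge(h/2)\|v\|$.
This has probability at most $\kappa^{h^2/4}$.
If $s(r^K)-h^2>s(p)$, then $v=r^K-p$ satisfies $\langle v,Z\rangle>(\|v\|^2+h^2)/2\ge h\|v\|$.
This has probability at most $\kappa^{h^2}$.
A union bound completes the proof.
\end{proof}

\subsection{Approximate truthfulness}
We now compare the repair's loss in the main round with its gain in the duels, one rival at a time.
A duel against a distant rival provides little incentive, but that rival is far less likely still to win the main round.

\begin{theorem}\label{thm:truthful}
In $\tmw$, every report with a bad level is strictly dominated by its repair.
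Hence every undominated report satisfies $\|r_i^k-p_i\|\le d_k$ for all $k$.
\end{theorem}
\begin{proof}
Let $k$ be the lowest bad level of $\br$, and fix arbitrary reports $\br_j$ for $j\ne i$.
Define
\[ H_j=\max\left\{h_k,\ \|r_j^K-p\|/10\right\}\ge40 . \]

\emph{Gain in the duels.}
Duels at good levels are unchanged.
Since $T_l\ge A$ and $d_lT_l\ge A$ for all $l$, Lemma~\ref{lem:duel} shows that the repair helps in each of $i$'s duels at a bad level.
We count only level $k$.
As $k\le h_k\le H_j$, the duel between $i$ and $j$ at this level takes place with probability at least
\[ \delta2^{-k-1}/n^2\ge\kappa^{k+2}\ge\kappa^{H_j+2}. \]
We have $T_k\le\kappa^{-2H_j}$, and eq.~\eqref{eq:basic} gives $\|r_j^k-p\|\le14H_j\le\kappa^{-2H_j}$.
By Lemma~\ref{lem:duel}, the repair raises the chance of winning this duel by at least $\kappa^{8H_j}/4$.
The total gain is therefore at least $\sum_{j\ne i}\kappa^{9H_j+3}$.

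\emph{Loss in the main round.}
Let $\pi$ and $\hat\pi$ be the main round's distributions over winners before and after the repair.
Let $\Ev$ be the event that $Q(\br)>Q(\hat\br)$.
Outside $\Ev$ we have $\pi_i\le\hat\pi_i$, so
\[ \pi_i-\hat\pi_i\le\ones_\Ev\,(1-\hat\pi_i)=\sum_{j\ne i}\ones_\Ev\,\hat\pi_j . \]
We claim that $\E[\ones_\Ev\hat\pi_j]\le4\kappa^{H_j^2/4}$.
If $H_j=h_k$, this follows from Lemma~\ref{lem:repair}.
Otherwise $\|r_j^K-p\|=10H_j$, while $\|\hat r^K-p\|\le h\le H_j$.
By eq.~\eqref{eq:score} and Lemma~\ref{lem:tail}, except with probability $2\kappa^{H_j^2}$,
\[ s(r_j^K)-s(p)\le-80H_j^2\qquad\text{and}\qquad s(\hat r^K)-s(p)\ge-3H_j^2 . \]
Eq.~\eqref{eq:basic} then gives $Q(\hat\br)-Q(\br_j)\ge77H_j^2-50h^2\ge H_j^2$, so $\hat\pi_j\le\kappa^{H_j^2}$.
Thus $\E[\hat\pi_j]\le3\kappa^{H_j^2}$, which proves the claim.

For $H\ge40$ we have $H^2/4-1>9H+3$, and hence $4\kappa^{H^2/4}<\kappa^{9H+3}$.
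The gain therefore strictly exceeds the loss.
Since $\hat\br$ does not depend on the rivals' reports, it strictly dominates $\br$.
\end{proof}

\section{Efficiency of Tethering}\label{sec:efficiency}
Theorem~\ref{thm:truthful} used the fact that the tethers are slack on the outcomes a forecaster expects.
We now use the fact that they hold on all outcomes.
This gives the upper bound of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
$\tmw$ has hindsight gap at most $(50h^2+6)\sigma^2=O(b\ln(n/\delta)+c^2m)$.
\end{theorem}
\begin{proof}
Fix undominated reports and any outcome.
By Theorem~\ref{thm:truthful}, $\|r_i^K-p_i\|_1\le\sqrt m\,\sigma d_K\le\sigma$, so $|s(r_i^K)-s(p_i)|\le2/\sigma\le2$.
By eq.~\eqref{eq:basic}, $|Q(\br_i)-s(p_i)|\le25h^2+2$ for every $i$.

The main round selects a forecaster whose tethered score is more than $2$ below the largest with probability at most $n\kappa^2\le\delta/2$.
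A duel is held with probability at most $\delta/2$.
In all other cases, $s(p_w)\ge\max_is(p_i)-2(25h^2+2)-2$.
\end{proof}

Running the mechanism with $\min\{\delta,1/m\}$ in place of $\delta$ makes $K=1$.

\begin{corollary}
Two forecasts per forecaster suffice for a hindsight gap of $O(b\ln(nm/\delta)+c^2m)$.
\end{corollary}

We next return to the usual statistical objective.
Let $Y$ be drawn from a true distribution $\D$ with mean $\theta$, and let $a_i=1-\|p_i-\theta\|_2^2/m$ be the accuracy of forecaster $i$.
Following \citet{frongillo2021}, a mechanism is \emph{$(\epsilon,\delta)$-accurate} if, for all undominated reports, $a_w\ge\max_ia_i-\epsilon$ with probability at least $1-\delta$.
We can now give the truth and the beliefs separate correlation parameters.

\begin{corollary}\label{cor:events}
There is an absolute constant $C$ such that the following holds for all $\epsilon\in(0,1]$.
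If the beliefs have $(b,c)$-block correlation and $\D$ has $(b_0,c_0)$-block correlation, then $\tmw$ is $(\epsilon,2\delta)$-accurate whenever
\[ c_0\le\frac\epsilon C,\qquad c\le\frac{\sqrt\epsilon}C,\qquad m\ge C\left(\frac{b_0}{\epsilon^2}+\frac b\epsilon\right)\ln\frac n\delta . \]
\end{corollary}
\begin{proof}
Let $j$ be a most accurate forecaster, and let $\sigma_0=c_0\sqrt m+\sqrt{b_0\ln(n/\delta)}$.
For each $i$,
\[ q(p_j,Y)-q(p_i,Y)=m(a_j-a_i)+2(p_j-p_i)\cdot(Y-\theta). \]
Apply Lemma~\ref{lem:tail} to $\D$, with $\sigma_0$ in place of $\sigma$ and $x=1$.
With probability at least $1-\delta$, the last term is at most $2\sigma_0\sqrt m$ in absolute value for all $i$.
By Theorem~\ref{thm:upper}, with probability at least $1-2\delta$,
\[ a_j-a_w\le\frac{2\sigma_0}{\sqrt m}+\frac{(50h^2+6)\sigma^2}{m}, \]
and this is at most $\epsilon$ when $C$ is large.
\end{proof}

For example, if the events are in fact independent, forecasters may believe in blocks of size $1/\epsilon$ without changing the order of the number of events required.
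We show below that both conditions on the beliefs are necessary.

\section{Lower Bounds}\label{sec:lower}
\subsection{All bounded mechanisms}
A forecaster can always imitate someone with different beliefs.
The next lemma turns this into a bound on the gap in two ways, corresponding to extremizing and to hedging.

\begin{lemma}\label{lem:imitate}
Let $M$ be a bounded mechanism with hindsight gap at most $G$, and let $N\le m/2$.
Let $D$ be a distribution on $\{0,1\}^N$ with $(b,c)$-block correlation and mean $p$.
For $z\in[0,1]^N$ and $\Lambda>0$, let $\Ev$ be the event that $\|p-Y\|_2^2-\|z-Y\|_2^2\ge\Lambda$.
If $(1-\delta)\Pr_D[\Ev]>\min\{\delta,1/n\}$, then $G\ge\Lambda/2$.
\end{lemma}
\begin{proof}
Suppose $G<\Lambda/2$.
Extend $D$ to $m$ events by making the last $m-N$ outcomes zero.
For each $i$, let $\bz_i$ be an undominated report for the product belief with marginals $(z,0)$.
By boundedness, there is a report $\br_i$ that is undominated for the belief $D$ and that, under $D$, does at least as well as $\bz_i$ against every profile.
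All probabilities below are under $D$.

The profile $(\bz_i,\br_{-i})$ is undominated when $i$ has the product belief and everyone else believes $D$.
On $\Ev$, forecaster $i$'s belief then leads all others by more than $G$, so $i$ wins with probability at least $1-\delta$.
Switching from $\bz_i$ to $\br_i$ does not lower $i$'s overall chance of winning.
Thus, in the profile $(\br_1,\dots,\br_n)$, every forecaster wins with probability at least $(1-\delta)\Pr[\Ev]$.
Hence $(1-\delta)\Pr[\Ev]\le1/n$.

Next, since $\Lambda\le N\le m-N$, there is an $e\in[0,1]^{m-N}$ with $\|e\|_2^2=\Lambda/2$.
Give forecasters $2,\dots,n$ the product belief with marginals $(z,e)$, and fix undominated reports for them.
On the support of $D$, the forecast $(z,0)$ beats $(z,e)$ by $\Lambda/2>G$.
So $\bz_1$ wins with probability at least $1-\delta$, and therefore so does $\br_1$.
On $\Ev$, however, $(z,e)$ beats $(p,0)$ by at least $\Lambda/2$, so $\br_1$ must lose there with probability at least $1-\delta$.
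Hence $(1-\delta)\Pr[\Ev]\le\delta$ as well, a contradiction.
\end{proof}

The next result completes the proof of Theorem~\ref{thm:main}.
Its two instances are the disjoint block and random bias examples of \citet{frongillo2023}, used here as beliefs.

\begin{theorem}\label{thm:lower}
Every bounded mechanism has hindsight gap $\Omega(\min\{m,\ b\ln(n/\delta)+c^2m\})$.
\end{theorem}
\begin{proof}
Let $\ell=\lfloor\log_2\max\{n,1/\delta\}\rfloor-1$.
Then $\ell\ge1$, $\ell=\Omega(\ln(n/\delta))$, and $(1-\delta)2^{-\ell}>\min\{\delta,1/n\}$.
Split $N=\min\{\ell b,\lfloor m/2\rfloor\}$ events into at most $\ell$ blocks of size at most $b$.
Let each block copy its own independent fair coin.
With probability at least $2^{-\ell}$ all outcomes are one, and then $z=\ones$ beats the mean by $N/4$.
Lemma~\ref{lem:imitate} gives $G\ge N/8=\Omega(\min\{m,b\ln(n/\delta)\})$.

It remains to show that $G=\Omega(c^2m)$.
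Now let $N=\lfloor m/2\rfloor$.
We already know that $G\ge1/8$, so we may assume $c^2N\ge16$.
Draw a bias uniformly from $\{\frac12-c,\frac12+c\}$, and let the $N$ events be independent with that bias.
This distribution has $(1,c)$-block correlation.
By Chebyshev's inequality given the larger bias, the average outcome $\bar Y$ is at least $\frac12+\frac{3c}4$ with probability at least $\frac12(1-\frac4{c^2N})\ge\frac38$.
In that case $z=(\frac12+c)\ones$ beats the mean by
\[ 2cN(\bar Y-\tfrac12)-c^2N\ge c^2N/2 . \]
Since $\frac38(1-\delta)>\delta$, Lemma~\ref{lem:imitate} gives $G\ge c^2N/4$.
\end{proof}

\subsection{Score-based mechanisms}
One might hope to match Theorem~\ref{thm:upper} by choosing a better regularizer.
We rule this out for a broader class.

\begin{definition}
A mechanism is \textbf{score-based} if each report is a single forecast in $[0,1]^m$ and $M(R,y)=F(q(r_1,y),\dots,q(r_n,y))$.
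Here $F$ is a continuous map from $\reals^n$ to distributions on $[n]$, it is unchanged when a constant is added to all scores, and $F_i$ is nondecreasing in the $i$th score.
\end{definition}

FTRL has $F(q)=\nabla\mathcal R^*(\eta q)$, where $\mathcal R^*$ is the conjugate of a strictly convex regularizer on the simplex \citep{frongillo2021}.
It is therefore score-based for every regularizer and learning rate.

\begin{theorem}\label{thm:score}
Every score-based mechanism has hindsight gap $\Omega(b^{2/3}m^{1/3})$, even when $c=0$.
\end{theorem}

The proof is in Appendix~\ref{app:score}.
The idea is that a forecaster's chance of winning must rise substantially over a window of about $G$ points and then level off.
This makes some leader risk-averse enough to hedge by order $b\sqrt{m/G}$ in $\ell_1$ distance, and the gap must cover that distortion.

The bound is tight for $n=2$, $c=0$ and constant $\delta$.
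Hold a single duel at scale $T=A(m/b)^{1/6}$.
By Lemma~\ref{lem:duel}, undominated reports have $\|r_i-p_i\|_1\le\sqrt m\,\sigma A/T$.
A report that trails by $\sigma^2T^2/\delta$ points or more wins with probability at most $\delta$.
Both quantities are $O(b^{2/3}m^{1/3})$.

\begin{corollary}
Let $\epsilon$ be below a sufficiently small absolute constant.
Suppose a bounded mechanism is $(\epsilon,\delta)$-accurate whenever the beliefs have $(b,c)$-block correlation and the events are truly independent.
Then $m=\Omega(b\ln(n/\delta)/\epsilon)$ and $c=O(\sqrt\epsilon)$.
If the mechanism is score-based, then also $m=\Omega(b/\epsilon^{3/2})$.
\end{corollary}
\begin{proof}
When $\D$ is the point mass at $y$, we have $a_i=q(p_i,y)/m$.
So the hindsight gap is at most $\epsilon m$, and Theorems~\ref{thm:lower} and~\ref{thm:score} apply.
\end{proof}

\section{Concentration Bound}\label{sec:concentration}
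The concentration bound of \citet{frongillo2023} has deviations proportional to $b$.
Lemma~\ref{lem:tail} needs $\sqrt b$, and it needs arbitrary weights.
We obtain both by combining the fractional cover method of \citet{janson2004} with the random ordering that proves the Caro--Wei bound \citep{alon2016}.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By the tower rule, enlarging a block preserves the defining inequality, so assume $|B_t|=b$ for all $t$.
Order $[m]$ uniformly at random, independently of $Y$.
Let $I$ be the set of those $t$ that come first in their own block $B_t$, so that $\Pr[t\in I]=1/b$.
Define
\[ X_t=v_t(Y_t-p_t)-c|v_t|-bv_t^2/8 . \]

Fix the ordering.
If $t\in I$, then every earlier index lies outside $B_t$.
Given the outcomes at the earlier indices of $I$, the mean of $Y_t$ is thus within $c$ of $p_t$.
By Hoeffding's lemma, the conditional mean of $e^{bX_t}$ is at most $1$.
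Hence $\E_Y\exp(b\sum_{t\in I}X_t)\le1$.

Averaging over the ordering, Jensen's inequality gives
\[ \E_Y\exp\Big(\sum_tX_t\Big)=\E_Y\exp\Big(\E_I\,b\sum_{t\in I}X_t\Big)\le1 . \]
Therefore $\E\,e^{v\cdot Z}\le\exp(c\sqrt m\|v\|_2+b\|v\|_2^2/8)$ for all $v$.
For $\|v\|_2=1$ and $\tau>0$, Markov's inequality applied to $e^{(4\tau/b)v\cdot Z}$ gives $\Pr[v\cdot Z>c\sqrt m+\tau]\le e^{-2\tau^2/b}$.
Take $\tau=x\sqrt{b\ln(1/\kappa)}$, so that $c\sqrt m+\tau\le x\sigma$.
Using both $v$ and $-v$, we get $\Pr[|v\cdot Z|>x\sigma]\le2\kappa^{2x^2}\le\kappa^{x^2}$.
\end{proof}

\section{Discussion}
We close with the scope of the results and some open questions.

\subsection{The form of reports}
Earlier work defines a report to be a single vector in $[0,1]^m$.
Theorem~\ref{thm:main} holds in that format too, since any surjection from $[0,1]^m$ onto our set of chains gives an equivalent mechanism.
Such a vector would be a code for a chain, and could no longer be read as a forecast.
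For this reason, Theorem~\ref{thm:score} restricts how a mechanism uses its reports.

\subsection{Strength of incentives}
Our constants are large, and the advantage of a repair can be very small.
The guarantee uses the solution concept of \citet{frongillo2021,frongillo2023} at full strength: forecasters must avoid dominated reports even when the loss is slight.
We do not claim that $\tmw$ is practical as stated.

\subsection{Future work}
The mechanism needs upper bounds on $b$ and $c$, and we do not know whether the same gap is possible without them.
We also do not know whether two forecasts give the optimal gap for all $m$.
Finally, it would be useful to determine the optimal gap when forecasters avoid only those reports that are dominated by a given margin.

\appendix

\section{Proof of Theorem~\ref{thm:score}}\label{app:score}
Let a score-based mechanism have hindsight gap at most $G$.
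It is bounded, so $G=\Omega(b)$ by Theorem~\ref{thm:lower}.
This settles the case $b>m/2$.
Otherwise, let
\[ k=\lfloor m/(2b)\rfloor,\qquad N=kb,\qquad \Gamma=\max\{b,\lfloor G\rfloor+1\}=O(G). \]
It suffices to derive a contradiction from
\begin{equation}\label{eq:assume}
\Gamma\le\beta\,b\,k^{1/3},
\end{equation}
where $\beta>0$ is a sufficiently small absolute constant.
Since $\Gamma\ge b$, this assumption implies $k\ge\beta^{-3}$.

Relabel the forecasters so that $F_1(0,\dots,0)\le\frac12$.
Let $\Phi(x)=F_1(x,0,\dots,0)$, which is continuous and nondecreasing.

\begin{lemma}\label{lem:calibrate}
We have $\Phi(\Gamma)\ge\frac34$ and $\Phi(-\Gamma)\le\frac14$.
Every undominated report $r$ of forecaster $1$ satisfies $\|r-p_1\|_1\le3\Gamma$.
\end{lemma}
\begin{proof}
By monotonicity, truthful reporting is undominated for a point mass belief.
On any given outcome, such a belief can have any score in $\{0,\dots,m\}$.
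Give forecaster $1$ the score $\Gamma$ and the others the score $0$, and then the reverse.
As $\Gamma>G$, this proves the first claim.

Suppose $|q(r,y)-q(p_1,y)|\ge2\Gamma+1$ for some $y$.
Some integer lies between these two scores at distance at least $\Gamma$ from each.
Let all rivals truthfully report a point mass belief with that score on $y$.
Then either forecaster $1$'s report leads by at least $\Gamma$ while the belief trails by at least $\Gamma$, or the reverse.
By the first claim, both cases violate the gap guarantee.
So the affine function $y\mapsto q(r,y)-q(p_1,y)$ is bounded by $3\Gamma$ in absolute value on $\{0,1\}^m$.
Its maximum and minimum there differ by $2\|r-p_1\|_1$.
\end{proof}

\paragraph{The instance.}
Choose $x^*\in(0,\Gamma]$ with $\Phi(x^*)=\frac58$.
The intervals $[b(\ell-1)^2,b\ell^2]$ for integers $1\le\ell\le\lceil\sqrt{x^*/b}\,\rceil$ cover $[0,x^*]$, and there are at most $2\sqrt{\Gamma/b}$ of them.
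So some $\ell\ge1$ satisfies
\begin{equation}\label{eq:rise}
b(\ell-1)^2\le x^*,\qquad b\ell^2\le4\Gamma,\qquad \Phi(b\ell^2)-\Phi(b(\ell-1)^2)\ge\tfrac1{16}\sqrt{b/\Gamma}.
\end{equation}
Let $\gamma=\ell/\sqrt k$.
By eq.~\eqref{eq:assume}, $\gamma\le2\sqrt\beta\le\frac12$.

Forecaster $1$ believes that the first $N$ events form $k$ blocks of size $b$, each copying an independent fair coin, and that the remaining outcomes are zero.
All rivals submit the same random report.
It equals $\frac12+\gamma$ on the first $N$ events.
On the others it is a constant vector with squared Euclidean norm $\tau$, where $\tau$ has density proportional to $1-\tau/H$ on $[0,H]$, and $H=m/2\ge N$.

Forecaster $1$ has a best response to this distribution by compactness, and any best response is undominated.
By monotonicity, we may take it to be zero on the last $m-N$ events.
Write it as $\frac12\ones+v$ on the first $N$.
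Lemma~\ref{lem:calibrate} gives $\|v\|_1\le3\Gamma$, and so $\|v\|_2^2\le3\Gamma/2$.
Forecaster $1$'s lead on the first $N$ events is
\[ X=b\ell^2-\|v\|_2^2+\sum_{j=1}^k\alpha_j\xi_j,\qquad \alpha_j=\sum_{t\in\text{block }j}(v_t-\gamma), \]
where the $\xi_j$ are independent uniform signs.
By Cauchy--Schwarz,
\[ \Var X\le b\|v-\gamma\ones\|_2^2\le2b\left(\|v\|_2^2+b\ell^2\right)\le11b\Gamma . \]

\paragraph{The hedging condition.}
Forecaster $1$'s utility is a positive multiple of $\E\,\Psi(X)$, where $\Psi(x)=\int_0^H(1-\tau/H)\Phi(x+\tau)\,d\tau$.
We have
\[ g(x):=\Psi'(x)=J(x)-\Phi(x),\qquad J(x)=\frac1H\int_0^H\Phi(x+\tau)\,d\tau . \]
Here $0\le g\le1$, and $J$ is $(1/H)$-Lipschitz.

Move the report toward the rivals', replacing $v$ by $v+\lambda(\gamma\ones-v)$ for $\lambda\in[0,1]$.
At $\lambda=0$, the derivative of $X$ is $2\|v\|_2^2-2\gamma\sum_tv_t-(X-\E X)$.
This move cannot increase utility, so
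\[ \Big(2\|v\|_2^2-2\gamma\sum_tv_t\Big)\E\,g(X)\le\Cov(g(X),X)\le\frac{\Var X}H-\Cov(\Phi(X),X). \]
Now $\Var X/H\le11\Gamma/k\le11\gamma\Gamma$ and $2\gamma\sum_tv_t\le6\gamma\Gamma$.
Therefore
\begin{equation}\label{eq:foc}
\Cov(\Phi(X),X)+2\|v\|_2^2\,\E\,g(X)\le17\gamma\Gamma\le17\beta\,b\ell\,k^{-1/6}.
\end{equation}
Both terms on the left are nonnegative.

\paragraph{Locating the mean.}
We have $|X|\le2\|v-\gamma\ones\|_1\le6\Gamma+2N\gamma$.
Hence $|X|+\Gamma\le(7\beta+4\sqrt\beta)H\le H/12$.
By Lemma~\ref{lem:calibrate}, $J(X)\ge\frac{11}{12}\cdot\frac34=\frac{11}{16}$.
So $g(X)\ge\frac1{16}$ whenever $X\le x^*$.

Suppose $\|v\|_2^2\ge2b\ell$.
Then $\E X\le b(\ell-1)^2\le x^*$.
Since $X$ is symmetric about its mean, $\E\,g(X)\ge\frac1{32}$.
The left side of eq.~\eqref{eq:foc} is then at least $b\ell/8$, which is impossible for small $\beta$.
We conclude that
\begin{equation}\label{eq:mean}
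b\ell^2-2b\ell\le\E X\le b\ell^2 .
\end{equation}

\paragraph{Bounding the covariance.}
At most $6\Gamma/(b\gamma)\le6\beta k^{5/6}\le k/2$ blocks have $|\sum_{t\in\text{block }j}v_t|>b\gamma/2$.
Every other block has $b\gamma/2\le|\alpha_j|\le3b\gamma/2$.
The sum of $\alpha_j\xi_j$ over these other blocks has standard deviation at least $b\ell/\sqrt8$.
By the Berry--Esseen theorem, its standardized distribution function is within $O(k^{-1/2})$ of the standard normal one.
The rest of the sum is independent and symmetric.
Since $k\ge\beta^{-3}$, there is an absolute constant $\rho_0>0$ such that, for all small enough $\beta$,
\[ \Pr[X\ge\E X+2b\ell]=\Pr[X\le\E X-2b\ell]\ge\rho_0 . \]
By eq.~\eqref{eq:mean}, the first event implies $X\ge b\ell^2$, and the second implies $X\le b(\ell-1)^2$.
Let $X'$ be an independent copy of $X$.
Using eqs.~\eqref{eq:rise} and~\eqref{eq:assume},
\[ \Cov(\Phi(X),X)=\tfrac12\,\E\big[(\Phi(X)-\Phi(X'))(X-X')\big]\ge\rho_0^2\cdot4b\ell\cdot\tfrac1{16}\sqrt{b/\Gamma}\ge\frac{\rho_0^2}{4\sqrt\beta}\,b\ell\,k^{-1/6}. \]
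For small $\beta$ this contradicts eq.~\eqref{eq:foc}.
Hence $\Gamma>\beta bk^{1/3}$, and $G=\Omega(b^{2/3}m^{1/3})$. \qed

\end{document}
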